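# Online-to-Batch Conversion for Time Series with a Single Martingale

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a four-line proof of the main online-to-batch guarantee of Kuznetsov and Mohri (2016) for non-stationary, non-mixing processes. One application of the Hoeffding–Azuma inequality replaces two separate deviation estimates, a union bound and a limiting argument. The process, the weights and the bounded convex loss remain arbitrary, and both deviation terms are half the published ones. The published statement needs one substantive qualification. Its proof selects a nearly optimal competitor and treats it as adapted. We obtain the stated bound whenever such a competitor exists, and we show that without this premise the bound can be false, even for i.i.d. data.

**Keywords:** online-to-batch conversion, time series, discrepancy, regret, martingales.

## 1. Introduction

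A forecaster is judged on the next observation, whose law may depend on the entire past and may differ from that of every earlier observation. An online algorithm controls a different quantity, its regret on the observations already seen. Online-to-batch conversion turns a bound on the regret into a bound on the forecasting error.

For i.i.d. samples, such conversions go back to Littlestone (1989) and Cesa-Bianchi et al. (2004). Mohri and Muñoz Medina (2012) treated independent drifting data, and Agarwal and Duchi (2013) treated mixing processes. Theorem 2 of Kuznetsov and Mohri (2016), the subject of this paper, allows any process. It measures non-stationarity by a discrepancy extending that of Kuznetsov and Mohri (2015). See Brock and Nagler (2026) for a recent comparison of discrepancy with other measures of drift.

The simplest proof of this theorem known to us is the original one, which follows Mohri and Muñoz Medina (2012). It first establishes a lemma comparing observed and future losses in both directions. One direction is applied to the learner and the other to a competitor. A union bound joins the two events, and an approximation parameter is then sent to zero. The textbook i.i.d. argument also uses two events (Orabona, 2019, Section 3.1.2).

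Are two estimates needed? The regret involves only the *difference* between the losses of the learner and the competitor, so it suffices to control that difference. This device is not ours. Kakade and Tewari (2008) used the excess-loss martingale to obtain fast rates for i.i.d. data, and Wintenberger (2021) used a linearized version for dependent data. We show that it reduces the proof of the weighted discrepancy bound to one chain of inequalities. The resulting constant is small enough to make the limiting argument unnecessary as well.

We also examine the infimum over competitors in the published bound. The best competitor may depend on the sample path, as Dawid and Tewari (2020) emphasize in a related setting. We show that the bound is false in general if the infimum is taken path by path, so we do not claim that version. We prove the bound against every adapted competitor, and we prove it with the infimum in every case where the original selection step is valid.

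Section 2 fixes notation and recalls the published statement. Section 3 contains the proof and the counterexample. Section 4 gives two further cases in which the pathwise infimum is allowed.

## 2. Learning scenario

Let $Z_t=(X_t,Y_t)$, $1\le t\le T+1$, be any process with values in $\mathcal X\times\mathcal Y$, where $\mathcal Y$ is convex. Write $\mathbf Z_1^t=(Z_1,\dots,Z_t)$. The loss $L\colon\mathcal Y\times\mathcal Y\to[0,M]$, with $M>0$, is convex in its first argument. For a hypothesis $g\colon\mathcal X\to\mathcal Y$ determined by $\mathbf Z_1^t$, put

$$L(g,Z_{t+1})=L(g(X_{t+1}),Y_{t+1}),\qquad \mathcal L_{t+1}(g)=\mathbb E\big[L(g,Z_{t+1})\mid \mathbf Z_1^t\big].$$

A sequence $\mathbf g=(g_1,\dots,g_T)$ is *adapted* if each $g_t$ is determined by $\mathbf Z_1^t$. All quantities below are assumed measurable.

Fix weights $\mathbf q$ in the simplex and let $\mathbf u=(1/T,\dots,1/T)$. The learner produces an adapted sequence $\mathbf h$ and returns $h=\sum_t q_th_t$. It is compared with a family $H^*$ of adapted sequences, equipped with a regularizer $\mathcal R$. The weighted future and past risks of a sequence are

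$$F(\mathbf g)=\sum_{t=1}^T q_t\mathcal L_{T+1}(g_t),\qquad G(\mathbf g)=\sum_{t=1}^T q_t\mathcal L_{t+1}(g_t).$$

Given a family $H_{\mathcal A}\supseteq\{\mathbf h\}\cup H^*$ of adapted sequences, the discrepancy and the regret are

$$\operatorname{disc}(\mathbf q)=\sup_{\mathbf g\in H_{\mathcal A}}|F(\mathbf g)-G(\mathbf g)|,\tag{1}$$

$$\operatorname{Reg}_T=\sup_{\mathbf g\in H^*}\Big\{\frac1T\sum_{t=1}^T\big(L(h_t,Z_{t+1})-L(g_t,Z_{t+1})\big)-\mathcal R(\mathbf g)\Big\}.\tag{2}$$

Finally, fix $\delta\in(0,1)$ and set

$$\epsilon=M\|\mathbf q\|_2\sqrt{2\log(1/\delta)}.$$

In this notation, Theorem 2 of Kuznetsov and Mohri (2016) asserts that each of the following has probability at least $1-\delta$:

$$\mathcal L_{T+1}(h)\le F(\mathbf h)\le\sum_{t=1}^Tq_tL(h_t,Z_{t+1})+\operatorname{disc}(\mathbf q)+\epsilon,\tag{A}$$

$$\mathcal L_{T+1}(h)\le\inf_{\mathbf g\in H^*}\{F(\mathbf g)+\mathcal R(\mathbf g)\}+2\operatorname{disc}(\mathbf q)+\operatorname{Reg}_T+M\|\mathbf q-\mathbf u\|_1+2\epsilon.\tag{B}$$

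Where the printed formulas of that paper differ from what its proof uses, we have followed the proof. This concerns the middle term of (A), the indexing and normalization in (2), and the inclusion $H^*\subseteq H_{\mathcal A}$. Appendix A shows that the statement fails under each alternative reading.

Normalizing the regret loses nothing. If $\mathcal R\ge0$ and the cumulative regret, defined by (2) without the factor $1/T$, is at most $C$ for some $C\ge0$, then $\operatorname{Reg}_T\le C/T\le C$.

## 3. Theory

### 3.1. Adapted competitors

We use one classical inequality. Its standard proof is recalled in Appendix B.

**Lemma 1 (Hoeffding, 1963; Azuma, 1967)** *Suppose that each $D_t$ is a function of $\mathbf Z_1^{t+1}$ with values in a fixed interval of length $c>0$. Then, with probability at least $1-\delta$,*

$$\sum_{t=1}^Tq_t\,\mathbb E[D_t\mid\mathbf Z_1^t]\le\sum_{t=1}^Tq_tD_t+c\|\mathbf q\|_2\sqrt{\tfrac12\log(1/\delta)}.$$

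The last term equals $\epsilon$ when $c=2M$, and $\epsilon/2$ when $c=M$.

**Theorem 2** *In the setting of Section 2, for every $\mathbf h^*\in H^*$, each of the following has probability at least $1-\delta$:*

$$\mathcal L_{T+1}(h)\le F(\mathbf h)\le\sum_{t=1}^Tq_tL(h_t,Z_{t+1})+\operatorname{disc}(\mathbf q)+\frac\epsilon2,\tag{3}$$

$$\mathcal L_{T+1}(h)\le F(\mathbf h^*)+\mathcal R(\mathbf h^*)+2\operatorname{disc}(\mathbf q)+\operatorname{Reg}_T+M\|\mathbf q-\mathbf u\|_1+\epsilon.\tag{4}$$

*In particular, (A) has probability at least $1-\delta$. So does (B), provided some $\mathbf h^*\in H^*$ almost surely attains its infimum to within $\epsilon$.*

**Proof** Let $D_t=L(h_t,Z_{t+1})-L(h_t^*,Z_{t+1})\in[-M,M]$. With probability at least $1-\delta$,

$$
\begin{aligned}
\mathcal L_{T+1}(h)-F(\mathbf h^*)
&\le F(\mathbf h)-F(\mathbf h^*)&&\text{by convexity}\\
&\le\textstyle\sum_tq_t\,\mathbb E[D_t\mid\mathbf Z_1^t]+2\operatorname{disc}(\mathbf q)&&\text{by (1)}\\
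&\le\textstyle\sum_tq_tD_t+2\operatorname{disc}(\mathbf q)+\epsilon&&\text{by Lemma 1}\\
&\le\operatorname{Reg}_T+\mathcal R(\mathbf h^*)+M\|\mathbf q-\mathbf u\|_1+2\operatorname{disc}(\mathbf q)+\epsilon&&\text{by (2),}
\end{aligned}
$$

where the last line uses $q_tD_t\le D_t/T+M|q_t-1/T|$. This is (4).

For (3), delete the terms involving $\mathbf h^*$ from $D_t$ and from the first three lines. The discrepancy is then paid once, and Lemma 1 applies with $c=M$.

Finally, (3) implies (A), and (4) implies (B) when $\mathbf h^*$ is within $\epsilon$ of the infimum. ■

The proof uses only that $\mathbf h^*$ is adapted and belongs to $H^*$ almost surely. It therefore also covers random competitor sets.

The proviso for (B) is weaker than the premise of the original proof. That proof chooses, for *every* positive tolerance, a member of $H^*$ within that tolerance of the infimum, and applies a martingale inequality to it. We need only the single tolerance $\epsilon$. The proviso is automatic for independent observations with deterministic competitors and a deterministic $\mathcal R\ge0$, since $F+\mathcal R$ is then nonrandom on $H^*$.

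Because of its union bound, the original argument actually ends with $\log(2/\delta)$ where (B) has $\log(1/\delta)$. Theorem 2 gives the constant as printed.

### 3.2. Competitors chosen in hindsight

Choosing a member of $H^*$ after seeing the sample need not produce an adapted sequence. The next result shows that no proof can avoid this obstacle.

**Proposition 3** *Fix $\delta\in(0,1)$. There are instances with i.i.d. data, squared loss, $\mathbf q=\mathbf u$, $\mathcal R=0$ and a finite family $H^*$ of adapted sequences, for which the probability of (B) tends to $0$ as $T\to\infty$. In these instances, the discrepancy and the regret, normalized or not, are identically zero.*

**Proof** Let $\mathcal X$ be a single point and $\mathcal Y=[-1,1]$, so that hypotheses are numbers and $M=4$. Let the $Y_t$ be independent and uniform on $\{0,1\}$. A prediction $a$ has risk $\frac14+(a-\frac12)^2$ at every future time, so $\operatorname{disc}(\mathbf q)=0$. The learner plays $h_t=0$, which gives $\mathcal L_{T+1}(h)=\frac12$.

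For each fixed $S\subseteq\{2,\dots,T\}$, define $g_1^S=-1$ and, for $t\ge2$,

$$g_t^S=\begin{cases}\frac12&\text{if }t\in S\text{ and }Y_{s+1}=0\text{ for all }s\in S\text{ with }s<t,\\[2pt]0&\text{otherwise.}\end{cases}$$

Each $\mathbf g^S$ is adapted. Let $H^*$ consist of these sequences and $\mathbf h$.

In round one, the loss of $\mathbf g^S$ exceeds the learner's by $1+2Y_2\ge1$. In a round where it plays $\frac12$, the excess is $\frac14-Y_{t+1}$. This is negative at most once, and then equals $-\frac34$. In all other rounds the excess is zero. Thus no competitor has a smaller total loss than $\mathbf h$, and the regret is zero.

On a given sample path, consider the set $S=\{2\le t\le T:Y_{t+1}=0\}$, of size $K$. On that path, $\mathbf g^S$ plays $\frac12$ exactly $K$ times. Hence

$$\inf_{\mathbf g\in H^*}F(\mathbf g)\le\frac1T\Big(\frac52+\frac K4+\frac{T-1-K}{2}\Big)=\frac12-\frac{K-8}{4T}.$$

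Inequality (B) therefore requires $(K-8)/(4T)\le8\sqrt{2\log(1/\delta)/T}$. Since $K$ is binomial with parameters $T-1$ and $\frac12$, the left side tends to $\frac18$ in probability. The right side tends to $0$. ■

## 4. Applications

Our argument also gives (B) in two common settings where a nearly optimal adapted competitor need not exist.

### 4.1. Finitely many competitors

**Corollary 4** *If $H^*$ consists of $N$ adapted sequences, then (B) has probability at least $1-\delta$ with $2\epsilon$ replaced by $M\|\mathbf q\|_2\sqrt{2\log(N/\delta)}$. If $N\le\delta^{-3}$, the same is true of (B) unchanged.*

**Proof** Apply (4) to each competitor with $\delta/N$ in place of $\delta$, and intersect the events. If $N\le\delta^{-3}$, then $\log(N/\delta)\le4\log(1/\delta)$. ■

### 4.2. Tracking

**Corollary 5** *Let $\mathcal R=0$, and let $H^*$ consist of all adapted sequences with values in a countable set $H$. Then (B) has probability at least $1-\delta$.*

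**Proof** Enumerate $H$, and let $h_t^*$ be the first element that minimizes $\mathcal L_{t+1}$ over $H$ to within $\epsilon$. This sequence is adapted. For all $\mathbf g\in H^*$ simultaneously,

$$G(\mathbf h^*)\le G(\mathbf g)+\epsilon\le F(\mathbf g)+\operatorname{disc}(\mathbf q)+\epsilon.$$

Convexity and (1) also give $\mathcal L_{T+1}(h)\le G(\mathbf h)+\operatorname{disc}(\mathbf q)$. With $D_t$ as in the proof of Theorem 2, it follows that

$$\mathcal L_{T+1}(h)-\inf_{\mathbf g\in H^*}F(\mathbf g)\le\sum_tq_t\,\mathbb E[D_t\mid\mathbf Z_1^t]+2\operatorname{disc}(\mathbf q)+\epsilon.$$

The last two lines of the chain in that proof now yield (B). ■

## 5. Conclusion

Each of the two convex online-to-batch bounds of Kuznetsov and Mohri follows from a single one-sided martingale estimate, with half the stated deviation term. Competing with any given adapted sequence requires no assumption on the process or on the size of the competitor family. Competing with the sequence of least risk in hindsight requires a further condition, such as those of Theorem 2 and Section 4.

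## Appendix A. Conventions in the Published Statement

The following examples justify the readings adopted in Section 2. They are not used in any proof above. All have numerical hypotheses in $[0,1]$, squared loss, $\mathbf q=\mathbf u$ and $\mathcal R=0$. The confidence $\delta$ is fixed, so $\epsilon\to0$ as $T\to\infty$.

1. **The middle term of (A)** is printed as $G(\mathbf h)$, although the proof uses $F(\mathbf h)$. Take $Y_1=\dots=Y_T=0$, $Y_{T+1}=1$ and $h_t=0$. The printed inequality $\mathcal L_{T+1}(h)\le G(\mathbf h)$ then reads $1\le1/T$. The printed upper bound on $G(\mathbf h)$ is correct and follows from Lemma 1 with $D_t=L(h_t,Z_{t+1})$.

2. **The index in the regret** is printed as $Z_t$, which $h_t$ has already seen. Take independent fair bits, $h_t=Y_t$, and the single constant competitor $\frac12$. The discrepancy is zero, and this regret is $-\frac14$ per round. The right side of (B) would be at most $2\epsilon$, while the left side is at least $\frac14$.

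3. **The normalization** $1/T$ is absent from the printed regret. This only weakens (B) when the regret is nonnegative, but it can invalidate (B) otherwise. Take independent fair bits, $h_t=\frac12$, and the single constant competitor $0$. The cumulative regret $T/4-\sum_tY_{t+1}$ tends to $-\infty$ in probability, and so would the right side of (B).

4. **The inclusion $H^*\subseteq H_{\mathcal A}$** is used implicitly. Take $Y_1=\dots=Y_T=1$, $Y_{T+1}=0$, $h_t=\frac12$, $H_{\mathcal A}=\{\mathbf h\}$ and $H^*=\{\mathbf h,\mathbf 0\}$. For $T\ge2$, the discrepancy, the regret and the infimum all vanish, so (B) would read $\frac14\le2\epsilon$.

## Appendix B. Proof of Lemma 1

Let $W_t=q_t(\mathbb E[D_t\mid\mathbf Z_1^t]-D_t)$ and $\psi_t(\lambda)=\log\mathbb E[e^{\lambda W_t}\mid\mathbf Z_1^t]$. Then $\psi_t(0)=\psi_t'(0)=0$. The second derivative $\psi_t''(\lambda)$ is the variance of $W_t$ under an exponentially tilted conditional law. That law is supported on an interval of length $cq_t$, so the variance is at most $c^2q_t^2/4$. Hence $\psi_t(\lambda)\le\lambda^2c^2q_t^2/8$.

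For $\lambda,x>0$, Markov's inequality and successive conditioning give

$$\mathbb P\Big(\sum_tW_t>x\Big)\le\exp\Big(-\lambda x+\frac{\lambda^2c^2\|\mathbf q\|_2^2}{8}\Big).$$

With $x=c\|\mathbf q\|_2\sqrt{\frac12\log(1/\delta)}$ and $\lambda=4x/(c^2\|\mathbf q\|_2^2)$, the right side equals $\delta$. ■
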